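# Sharp Bounds on the Efficiency Loss of Optimal Poisson Subsampling for Softmax Regression with Many Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** Optimal Poisson subsampling for softmax regression chooses the best inclusion probabilities for the inverse probability weighted estimator. We ask how much its asymptotic mean squared error can be reduced when the probabilities and the estimator are both free. We consider correctly specified models with $K+1$ categories in which the response depends on a fixed number of covariate directions and the other $d$ directions are independent standard Gaussian. The data size tends to infinity at sampling rate $\rho$, and then $d\to\infty$. In this regime we find the exact local minimax risk over all adaptive Poisson procedures with unknown covariate distribution. As $\rho\to0$, the weighted estimator exceeds this risk by a factor of at most $\{2\sum_{j=1}^K\sqrt j/(K+\sqrt K)\}^2$, and this bound is sharp. It equals 1 for two categories and 2 for three, and grows like $16K/9$. At a fixed rate, the sharp bound over all $K$ is $(1+\sqrt\rho)^2/(4\rho)$, and the worst case for a given $K$ has order $\min(K,1/\rho)$. For Gaussian classes centered on a lattice, the small-rate factor has order $K$, $\log K$ or 1 according as the lattice has dimension one, two or at least three.

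**Keywords** A-optimality; Effective Resistance; Minimax Lower Bound; Multinomial Logistic Regression; Poisson Subsampling

## 1 Introduction

When a dataset is too large to be fitted directly, a model can be fitted to a subsample. Poisson subsampling suits this task because each row is kept or discarded by its own Bernoulli trial. For softmax regression, Yao, Zou and Wang [1] found the inclusion probabilities that minimize the asymptotic mean squared error (MSE) of the inverse probability weighted estimator. We refer to this A-optimal method as OPS. Its optimality is relative to one estimator, and we study how far it is from the best Poisson procedure.

Let $\{(x_i,y_i)\}_{i=1}^N$ be independent copies of $(x,y)$, where $y\in\{0,1,\dots,K\}$ and

$$P(y=k\mid x)=p_k(x,\beta)=\frac{\exp(x^{\mathrm T}\beta_k)}{\sum_{l=0}^K\exp(x^{\mathrm T}\beta_l)},\qquad \beta_0=0. \tag{1}$$

The parameter is $\beta=(\beta_1^{\mathrm T},\dots,\beta_K^{\mathrm T})^{\mathrm T}$, and the expected subsample size is at most $n=\rho N$.

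Optimal probabilities for weighted estimators were derived for logistic regression in [2] and for softmax regression with replacement in [3]. Poisson sampling and sampling with replacement were compared in [4]. Another line of work replaces the weights by a correction to the likelihood, as in local case-control sampling [5] and local uncertainty sampling [6]. For given probabilities, this conditional likelihood is at least as efficient as weighting [7, 8]. For selection without labels, weighting can lose an unbounded factor [9]. Designs for efficient estimation of small effects in two-phase studies were obtained in [10], and efficiency bounds for adaptive experiments in [11]. The second-order cost of the pilot sample was studied in [12]. To our knowledge, this literature contains no sharp comparison of OPS with the best Poisson procedure for softmax regression.

We make this comparison when there are many Gaussian covariates and the response depends on only a few directions. Covariate norms then concentrate, so a sampler cannot profit from a few extreme rows, and the loss of OPS reflects the structure of the categories. At small sampling rates the loss is governed by an electrical network on the categories, with conductance $E(p_jp_k)$ between $j$ and $k$. With two categories there is no loss in the small-rate limit. With more categories, the worst case occurs when the network is a path.

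The lower bound uses the van Trees inequality [13], the Fisher information approach to interactive protocols [14], and the idea of the equivalence theorem of optimal design [15]. The comparison uses Kirchhoff's spanning tree formula [16].

Section 2 defines the class of procedures and gives its minimax risk. Sections 3 and 4 give the sharp bounds at small and fixed sampling rates. Section 5 treats the lattice examples, and Section 6 concludes. All proofs are in the supplement.

## 2 General Poisson Procedures and Their Minimax Risk

Let $\beta^\circ$ be the true coefficient and $F^\circ$ the true covariate distribution.

**Assumption 1** Model (1) holds and $x=(u^{\mathrm T},z^{\mathrm T})^{\mathrm T}$, where $z\sim\mathbb N(0,I_d)$ is independent of $u$. The coefficients of $z$ in $\beta^\circ$ are zero.

**Assumption 2** The number $K$, the distribution of $u$ and the coefficients of $u$ do not depend on $d$. Moreover, $E\|u\|^4<\infty$ and $E(uu^{\mathrm T})$ is positive definite.

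The MSE is invariant under rotations of $x$. The assumptions therefore cover standard Gaussian covariates with an intercept and coefficient vectors having any fixed Gram matrix. They also cover Gaussian classes with identity covariance and a fixed configuration of means.

An *adaptive Poisson procedure* is given all the labels and makes a bounded number of trials. In each trial it chooses an index $i$ and a function $\pi(x,y)\in[0,1]$, using its history and external randomization. Row $i$ is then retained and revealed with probability $\pi(x_i,y_i)$. An index may be tried repeatedly, and the estimator is any function of the history. Algorithm 2 of [1] has this form. Procedures that accumulate covariate sums over discarded rows are not included.

Let $\mathcal U_N(R)$ consist of the pairs $(\beta,F)$ with $\|\beta-\beta^\circ\|^2\le R^2/N$ and $\chi^2(F\|F^\circ)\le R^2/N$. The local minimax risk is

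$$\mathcal R_d(\rho)=\lim_{R\to\infty}\liminf_{N\to\infty}\ \inf\ \sup_{(\beta,F)\in\mathcal U_N(R)}E\min\{N\|\widehat\beta-\beta\|^2,\,4R^2\}.$$

The infimum is over adaptive Poisson procedures that retain at most $\rho N$ rows in expectation throughout $\mathcal U_N(R)$.

Next we describe the risk of OPS. Let $e_1,\dots,e_K$ be the standard basis of $\mathbb R^K$, let $e_0=0$, and write $v^{\otimes2}=vv^{\mathrm T}$. For a nonzero vector $q=(q_0,\dots,q_K)\ge0$, put

$$\bar e(q)=\frac{\sum_kq_ke_k}{\sum_kq_k},\qquad \phi(q)=\sum_{k=0}^Kq_k\{e_k-\bar e(q)\}^{\otimes2}.$$

Let $p$ be the vector of the $K+1$ true probabilities, which depends only on $u$. Put

$$s=e_y-\bar e(p),\qquad M=E\{\phi(p)\otimes xx^{\mathrm T}\},\qquad t=\|M^{-1}(s\otimes x)\|.$$

For inclusion probabilities $\pi$, the population form of the criterion in [1] is $N^{-1}E\{(1/\pi-1)t^2\}$. Adding the asymptotic MSE $N^{-1}Et^2$ of the full data estimator and multiplying by $N$ gives the risk of OPS,

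$$W_d(\rho)=\inf\{E(t^2/\pi):\ 0<\pi(x,y)\le1,\ E\pi\le\rho\}.$$

The minimizer is the thresholded rule of [1, Theorem 3.1]. Other probabilities, including the L-optimal ones, cannot give a smaller value.

The limits of both risks depend only on the distribution of $p$. Define

$$\Lambda=E\phi(p)=\sum_{j<k}w_{jk}(e_j-e_k)^{\otimes2},\qquad w_{jk}=E(p_jp_k),\qquad \tau=\|\Lambda^{-1}s\|. \tag{2}$$

Thus $\Lambda$ is the Laplacian of the network with conductances $w_{jk}$, grounded at the baseline category.

A *design* is a measurable function $a(p,k)\in(0,1]$. Write $Ea=Ea(p,y)$, let $a\circ p$ have entries $a(p,k)p_k$, and put $\mathcal I(a)=E\phi(a\circ p)$. Define

$$W(\rho)=\inf_{Ea\le\rho}E(\tau^2/a),\qquad B(\rho)=\inf_{Ea\le\rho}\operatorname{tr}\mathcal I(a)^{-1}. \tag{3}$$

Algorithm 1 combines a design with the conditional likelihood of [6, 8]. It does not use the decomposition of $x$ into $u$ and $z$.

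> **Algorithm 1** Poisson Subsampling with Conditional Likelihood
>
> **Pilot:** Retain the first $\lfloor\sqrt N\rfloor$ rows and compute their maximum likelihood estimator $\widetilde\beta$.
>
> **Sampling:** For each later row, put $a_{ik}=a\{p(x_i,\widetilde\beta),k\}$ and retain the row with probability $a_{iy_i}$.
>
> **Estimation:** Using the rows retained in the sampling step, let $\widehat\beta$ maximize
> $$\ell(\beta)=\sum_i\Big[x_i^{\mathrm T}\beta_{y_i}-\log\sum_{k=0}^Ka_{ik}\exp(x_i^{\mathrm T}\beta_k)\Big].$$
> A maximizer that does not exist is replaced by zero.

**Theorem 2.1** *Under Assumptions 1 and 2, for every $\rho\in(0,1)$,*

$$\lim_{d\to\infty}\frac{W_d(\rho)}d=W(\rho),\qquad \lim_{d\to\infty}\frac{\mathcal R_d(\rho)}d=B(\rho).$$

*The second limit can be approached arbitrarily closely by Algorithm 1 with a design that is continuous in $p$.*

The ratio

$$G(\rho)=W(\rho)/B(\rho)$$

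is therefore the exact factor by which adaptive Poisson procedures can improve OPS in this regime. We call it the *efficiency loss*.

## 3 Efficiency Loss at Small Sampling Rates

Put

$$\sigma_K=K+\sqrt K,\qquad q^*=\frac{(\sqrt K,1,\dots,1)}{\sigma_K},\qquad \mu(p)=\min_k\frac{p_k}{q_k^*},\qquad \rho_0=E\mu(p)>0.$$

**Theorem 3.1** *Suppose that Assumptions 1 and 2 hold.*

*(i) For every $\rho\in(0,1)$, $B(\rho)\ge\sigma_K^2/\rho$. If $\rho\le\rho_0$, equality is attained by*

$$a(p,k)=\frac{\rho}{\rho_0}\,\frac{\mu(p)\,q_k^*}{p_k}. \tag{4}$$

*(ii) The limit $G(0)=\lim_{\rho\to0}G(\rho)$ equals $(E\tau/\sigma_K)^2$, and*

$$1\le G(0)\le c_K:=\left(\frac{2\sum_{j=1}^K\sqrt j}{K+\sqrt K}\right)^2. \tag{5}$$

*(iii) Let $u=(1,\zeta)^{\mathrm T}$ with $\zeta\sim\mathbb N(0,1)$, and let $x^{\mathrm T}\beta^\circ_k=\lambda(k\zeta-k^2/2)$. Then $G(0)\to c_K$ as $\lambda\to\infty$.*

The first values are $c_1=1$, $c_2=2$, $c_3\approx3.07$ and $c_4\approx4.20$, and $c_K\sim16K/9$. The bound holds for every signal strength and every degree of class imbalance. For two categories, no adaptive Poisson procedure improves the leading constant of OPS in this limit. For three categories, the MSE can sometimes be nearly halved, but never reduced further.

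The model in (iii) has ordered categories with slopes proportional to $k$. The simulations in [1] use the same slope pattern. The intercepts added here make each category confusable essentially only with its neighbors.

**Remark 3.2** Under (4), a retained label has distribution $q^*$ at every covariate value. For $K=1$ this is the label balance of local case-control sampling [5]. For general $K$ it is the square-root allocation for comparing treatments with a control [17]. Apart from $p$, the design involves only the scalar $\rho_0$.

## 4 Efficiency Loss at a Fixed Sampling Rate

The number $\rho_0$ can be very small, so Theorem 3.1 does not say what can be gained at a given rate. Let $G_K^*(\rho)$ be the supremum of $G(\rho)$ over all models with $K+1$ categories that satisfy Assumptions 1 and 2.

**Theorem 4.1** *For every $\rho\in(0,1)$,*

$$\sup_{K\ge1}G_K^*(\rho)=\frac{(1+\sqrt\rho)^2}{4\rho}. \tag{6}$$

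*For every $K\ge1$ and $\rho\in(0,1)$, we have $G_K^*(\rho)\le c_K+1$ and*

$$2^{-10}\min(K,1/\rho)\le G_K^*(\rho)\le3\min(K,1/\rho). \tag{7}$$

By (6), the root MSE of OPS can be reduced by a factor of at most $(1+\sqrt{N/n})/2$.

The lower bounds use a categorical $u$, and the constants in (7) are not optimized. The ratio of the risk of uniform subsampling to that of the full data estimator is $1/\rho$. Hence, for $K\ge N/n$, there are models in which OPS is within a universal constant of uniform subsampling, while Algorithm 1 with the same budget is within a universal constant of the full data estimator.

## 5 Examples with Categories on a Lattice

The loss depends on the arrangement of the categories as well as on their number. Identify the categories with the points of $\{0,\dots,m-1\}^r$, with the origin as baseline, so that $K+1=m^r$. Let $y$ be uniform, let $\zeta\mid y\sim\mathbb N(y,I_r)$, and let $u=(1,\zeta^{\mathrm T})^{\mathrm T}$. This is the linear discriminant model, and (1) holds by Bayes' formula.

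**Theorem 5.1** *In this model, for fixed $r$ and $m\to\infty$,*

$$G(0)\asymp\begin{cases}K,&r=1,\\ \log K,&r=2,\\ 1,&r\ge3.\end{cases}$$

Thus the small-rate loss stays bounded exactly when simple random walk on $\mathbb Z^r$ is transient.

## 6 Summary

For softmax regression with a fixed number of signal directions and many further Gaussian covariates, we have found the minimax risk of adaptive Poisson subsampling and sharp bounds on the loss of OPS. The small-rate loss is absent for two categories. In general, the worst case has the order of the smaller of $K$ and $N/n$.

The limits are taken in the order $N\to\infty$, $d\to\infty$ and, where stated, $\rho\to0$. The results do not cover a dimension comparable to the subsample size. The gains also rely on a correct model, whereas weighting keeps its target under misspecification; see [18] for this trade-off.

---

# Supplementary Material

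Matrix norms are Frobenius norms. We begin with some facts used throughout.

For every $c\in\mathbb R^K$,

$$\phi(q)\preceq\sum_kq_k(e_k-c)^{\otimes2},$$

with equality at $c=\bar e(q)$. Hence $\phi$ is homogeneous of degree one, and it is increasing and concave in the Loewner order. Also $\partial\phi/\partial q_k=\{e_k-\bar e(q)\}^{\otimes2}$, so $\|\mathcal I(a)-\mathcal I(a')\|\le2E|a-a'|$. Scaling a design down shows that

$$B(\rho')\le B(\rho)\le(\rho'/\rho)B(\rho')\qquad\text{for }0<\rho\le\rho'. \tag{A.1}$$

Let $v=e_y-c(p)$ for a bounded measurable function $c$. Since $E(s\mid p)=0$, we have $E(sv^{\mathrm T})=\Lambda$. Thus, for every $K\times K$ matrix $C$,

$$\operatorname{tr}C=E\langle C^{\mathrm T}v,\Lambda^{-1}s\rangle\le E(\|C^{\mathrm T}v\|\,\tau). \tag{A.2}$$

For symmetric $C$ and any design $a$, the Cauchy–Schwarz inequality gives

$$(\operatorname{tr}C)^2\le\operatorname{tr}\mathcal I(a)^{-1}\cdot\operatorname{tr}\{C\mathcal I(a)C\}\le\operatorname{tr}\mathcal I(a)^{-1}\cdot E(a\|Cv\|^2). \tag{A.3}$$

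If $C=\mathcal I(a)^{-1}$ and $c=\bar e(a\circ p)$, then $E(a\|Cv\|^2)=\operatorname{tr}C$. Applying the Cauchy–Schwarz inequality to (A.2) then gives $\operatorname{tr}C\le E(\tau^2/a)$. Together with $\mathcal I(a)\preceq\Lambda$, this yields

$$E\tau^2=\operatorname{tr}\Lambda^{-1}\le B(\rho)\le W(\rho). \tag{A.4}$$

## A.1 Proofs Related to the Minimax Risk

We need two lemmas.

**Lemma A.1.1** *For $\varepsilon\in(0,1)$, there are a positive definite matrix $C$ and a measurable function $c(p)$ with values in the convex hull of $e_0,\dots,e_K$ such that $\operatorname{tr}C\ge B(\rho+2\varepsilon)$ and*

$$E\big[b\,\|C\{e_y-c(p)\}\|^2\big]\le\operatorname{tr}C$$

*for every $b(p,y)\in[0,1]$ with $Eb\le\rho+\varepsilon$.*

*Proof* The set $\{a:\varepsilon\le a\le1,\ Ea\le\rho+2\varepsilon\}$ is convex and weakly compact in $L^2$. On it, $\mathcal I(a)\succeq\varepsilon\Lambda$, and $\operatorname{tr}\mathcal I(a)^{-1}$ is convex and norm continuous. Hence there is a minimizer $a^*$.

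Put $C=\mathcal I(a^*)^{-1}$, $c=\bar e(a^*\circ p)$ and $v=e_y-c(p)$. Then $\operatorname{tr}C\ge B(\rho+2\varepsilon)$. The design $a'=\max(b,\varepsilon)$ is feasible. The derivative of the objective at $a^*$ in the direction $a'-a^*$ is $-E\{(a'-a^*)\|Cv\|^2\}$, and it must be nonnegative. Therefore

$$E(b\|Cv\|^2)\le E(a'\|Cv\|^2)\le E(a^*\|Cv\|^2)=\operatorname{tr}C.\qquad\blacksquare$$

**Lemma A.1.2** *Suppose that adaptive Poisson trials are made on independent vectors $\xi_1,\dots,\xi_N\sim\mathbb N(0,I_d)$. Let $\nu_i$ indicate that $\xi_i$ is retained, and let $m_i$ be its conditional mean given the final history. Then $E(m_i^{\mathrm T}m_j)=0$ for $i\ne j$, and*

$$E\|m_i\|^2\le d\,E\nu_i+\sqrt{2d}+2.$$

*Proof* Each trial either reveals one vector or multiplies the likelihood by a function of one vector. The vectors therefore remain conditionally independent given the history. Their conditional means are square integrable martingales started at zero, and at most one of them moves at each trial. This proves the orthogonality.

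On $\{\nu_i=1\}$ we have $m_i=\xi_i$, and

$$E(\nu_i\|\xi_i\|^2)\le d\,E\nu_i+E\big|\|\xi_i\|^2-d\big|\le d\,E\nu_i+\sqrt{2d}.$$

While $\xi_i$ is not retained, its conditional density relative to $\mathbb N(0,I_d)$ is $h/\bar h$. Here $h\le1$ is the product of the rejection probabilities in the trials on $i$, and $\bar h$ is its Gaussian integral. Jensen's inequality, applied to $\exp(m_i^{\mathrm T}\xi_i)$ under this density, gives

$$\exp(\|m_i\|^2)\le\bar h^{-1}\exp(\|m_i\|^2/2).$$

Hence $\|m_i\|^2\le2\log(1/\bar h)\le2/\bar h$.

At a trial on $i$, the conditional probability of rejection is the ratio of the new value of $\bar h$ to the old one. Thus the process that equals $1/\bar h$ before retention and zero afterwards is a supermartingale started at 1. It follows that $E\{(1-\nu_i)\|m_i\|^2\}\le2$. $\blacksquare$

### Proof of Theorem 2.1

*The risk of OPS.* After reordering coordinates, $M$ is block diagonal with $z$-block $\Lambda\otimes I_d$. Hence $t^2=t_u^2+\tau^2\|z\|^2$, where $Et_u^2$ is finite and does not depend on $d$.

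For a design with $Ea\le\rho$, the choice $\pi=(1-\varepsilon)a+\varepsilon\rho$ gives

$$W_d(\rho)\le\frac{Et_u^2}{\varepsilon\rho}+\frac{d\,E(\tau^2/a)}{1-\varepsilon}.$$

Conversely, given $\pi$, put $a=E(\pi\mid p,y)$. By the Cauchy–Schwarz inequality and $\operatorname{Var}\|z\|\le1$,

$$E(\|z\|^2/\pi\mid p,y)\ge(E\|z\|)^2/a\ge(d-1)/a.$$

Thus $W_d(\rho)\ge(d-1)W(\rho)$, and the first limit follows.

*The upper bound on $\mathcal R_d$.* By (A.1) and $L^1$ approximation, $B(\rho)$ is also the infimum over continuous designs with $Ea<\rho$. Fix such a design, and fix $d$ and $R$. Take any sequence $(\beta_N,F_N)\in\mathcal U_N(R)$.

If $|f(x)|\le1+\|x\|^2$, the $\chi^2$ bound gives

$$\Big|\int f\,dF_N-\int f\,dF^\circ\Big|\le RN^{-1/2}\{E(1+\|x\|^2)^2\}^{1/2}.$$

Hence $\|x\|^2$ is uniformly integrable along $F_N$, and dominated convergence applies along this sequence.

First let $\widetilde\beta$ be a deterministic sequence tending to $\beta^\circ$. Given $x_i$ and retention, the label has probabilities proportional to $q_k=a_{ik}p_k(x_i,\beta_N)$. With $\nu_i$ the retention indicator, the summands of the gradient of $\ell$ at $\beta_N$ are

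$$\nu_i\{e_{y_i}-\bar e(q)\}\otimes x_i.$$

They are independent, centered and bounded in norm by $\sqrt2\|x_i\|$. Their common covariance tends to

$$\mathcal J=E\{\phi(a\circ p)\otimes xx^{\mathrm T}\}\succ0.$$

The summands of the negative Hessian at $\beta_N$ have mean equal to that covariance and are $O(\|x_i\|^2)$. Between $\beta_N$ and $\beta$ they change by $O(\|x_i\|^2\min\{1,\|x_i\|\|\beta-\beta_N\|\})$. The Lindeberg theorem and the weak law of large numbers therefore give, for every fixed $h$,

$$\ell(\beta_N+h/\sqrt N)-\ell(\beta_N)=h^{\mathrm T}Z_N-\tfrac12h^{\mathrm T}\mathcal Jh+o_P(1),\qquad Z_N\Rightarrow\mathbb N(0,\mathcal J).$$

For a concave process, such a pointwise expansion implies that the maximizer is $\mathcal J^{-1}Z_N+o_P(1)$ [19]. Hence $\sqrt N(\widehat\beta-\beta_N)\Rightarrow\mathbb N(0,\mathcal J^{-1})$.

The same argument with $a\equiv1$, applied to the pilot rows, shows that the actual pilot is consistent. It is independent of the later rows, so the conclusion holds for Algorithm 1 by conditioning.

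Along every such sequence, the expected retained fraction tends to $Ea<\rho$. The budget thus holds throughout $\mathcal U_N(R)$ for large $N$. Since the loss is bounded and $\mathcal J$ is block diagonal,

$$\mathcal R_d(\rho)\le\operatorname{tr}\mathcal J^{-1}=d\operatorname{tr}\mathcal I(a)^{-1}+O(1).$$

Therefore $\limsup_d\mathcal R_d(\rho)/d\le B(\rho)$.

*The lower bound on $\mathcal R_d$.* Take $C$ and $c$ from Lemma A.1.1; they do not depend on $d$. Keep $p=p(u)$ fixed at $\beta^\circ$, and put $v=e_y-c(p)$, so that $\|v\|^2\le2$. Let $P_0$ be the true distribution. For $\Gamma\in\mathbb R^{K\times d}$, define

$$\frac{dP_\Gamma}{dP_0}=\frac{\exp(v^{\mathrm T}\Gamma z)}{E_0\exp(\|\Gamma^{\mathrm T}v\|^2/2)}.$$

Direct calculation gives the following properties.

1. Model (1) holds under $P_\Gamma$. The coefficients of $u$ are unchanged, and those of $z$ are the rows of $\Gamma$.
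2. The vector $\xi=z-\Gamma^{\mathrm T}v$ is standard Gaussian and independent of $(u,y)$.
3. The density of $(u,y)$ relative to $P_0$ lies between $e^{-\|\Gamma\|^2}$ and $e^{\|\Gamma\|^2}$.
4. $\chi^2(P_\Gamma\|P_0)\le e^{4\|\Gamma\|^2}-1$.

For large $N$, all models with $\|\Gamma\|\le R/(3\sqrt N)$ thus belong to $\mathcal U_N(R)$. Give $\Gamma$ a prior density $\varpi$ on this ball, obtained by rescaling a fixed smooth, compactly supported density with finite Fisher information.

Consider any procedure that meets the budget, and add all pairs $(u_i,y_i)$ to its initial history. Let $\widehat\Gamma$ be the projection of the $z$-block of its estimator onto the ball. Then $N\|\widehat\Gamma-\Gamma\|^2$ is at most the loss defining $\mathcal R_d$.

The full data score is $\sum_iv_i\xi_i^{\mathrm T}+S_2$, where

$$S_2=\sum_i\{v_iv_i^{\mathrm T}-E_\Gamma(vv^{\mathrm T})\}\Gamma.$$

Its conditional mean given $\Gamma$ and the history is $S_1+S_2$, where $S_1=\sum_iv_im_i^{\mathrm T}$ and $m_i$ is the conditional mean of $\xi_i$. Integration by parts in $\Gamma$ gives

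$$d\operatorname{tr}C=E\big\langle\widehat\Gamma-\Gamma,\ C(S_1+S_2+\nabla\log\varpi)\big\rangle. \tag{A.5}$$

For fixed $d$, we have $E\|CS_2\|^2=O(R^2)$ and $E\|C\nabla\log\varpi\|^2=O(N/R^2)$.

Apply Lemma A.1.2 conditionally on $\Gamma$ and all $(u_i,y_i)$. This gives

$$E_\Gamma\|CS_1\|^2\le Nd\,E_\Gamma(b\|Cv\|^2)+2N\|C\|^2(\sqrt{2d}+2),$$

where $b(p,y)$ is the average over $i$ of the conditional probability that row $i$ is retained, given that its probability vector and label are $(p,y)$.

The budget gives $E_\Gamma b\le\rho$. By property 3, $E_0b\le\rho+\varepsilon$ for large $N$. Lemma A.1.1 and property 3 then give $E_\Gamma(b\|Cv\|^2)\le\{1+o(1)\}\operatorname{tr}C$, uniformly over the ball and over procedures.

Apply the Cauchy–Schwarz and Minkowski inequalities to (A.5). Letting $N\to\infty$ and then $R\to\infty$, we obtain

$$\mathcal R_d(\rho)\ge\frac{d^2(\operatorname{tr}C)^2}{d\operatorname{tr}C+2\|C\|^2(\sqrt{2d}+2)}.$$

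Hence $\liminf_d\mathcal R_d(\rho)/d\ge B(\rho+2\varepsilon)$. By (A.1), letting $\varepsilon\to0$ completes the proof. $\blacksquare$

## A.2 Proofs Related to the Efficiency Loss

For an edge $\alpha=\{j,k\}$ with $j<k$, write $b_\alpha=e_k-e_j$. For conductances $g=(g_\alpha)$ on a connected graph with vertices $0,\dots,K$, put

$$L(g)=\sum_\alpha g_\alpha b_\alpha b_\alpha^{\mathrm T},\qquad T(g)=\sum_\alpha g_\alpha\|L(g)^{-1}b_\alpha\|,\qquad |g|=\sum_\alpha g_\alpha.$$

Parallel edges are allowed. The vector $L(g)^{-1}e_k$ gives the voltages when a unit current flows from $k$ to 0. Its $k$th entry is the effective resistance between $k$ and 0. This resistance is at most the sum of $1/g_\alpha$ along any path joining them [16, Chapter 2].

**Lemma A.2.1** *Every connected network satisfies $T(g)\le\sum_{j=1}^K\sqrt j$.*

*Proof* Draw a spanning tree $\mathcal T$ with probability proportional to $g_{\mathcal T}=\prod_{\alpha\in\mathcal T}g_\alpha$. For a function $f$ on the edges, let $h_{\mathcal T}\in\mathbb R^K$ solve $b_\alpha^{\mathrm T}h=f_\alpha$ for all $\alpha\in\mathcal T$. Kirchhoff's formula states that

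$$L(g)^{-1}\sum_\alpha g_\alpha f_\alpha b_\alpha=Eh_{\mathcal T}. \tag{A.6}$$

To check it, let $D$ have columns $b_\alpha$, and let $D^{(l)}$ be $D$ with row $l$ replaced by $f$. By Cramer's rule and the Cauchy–Binet formula, coordinate $l$ of the left side is

$$\frac{\sum_{\mathcal T}g_{\mathcal T}\det D_{\mathcal T}\det D^{(l)}_{\mathcal T}}{\sum_{\mathcal T}g_{\mathcal T}(\det D_{\mathcal T})^2},$$

where the sums run over sets of $K$ edges. The determinant $\det D_{\mathcal T}$ is $\pm1$ for a spanning tree and zero otherwise. For a spanning tree, $\det D^{(l)}_{\mathcal T}/\det D_{\mathcal T}$ is coordinate $l$ of $h_{\mathcal T}$. This proves (A.6).

Now let $f$ be the indicator of one edge $\alpha$. If $\alpha\notin\mathcal T$, then $h_{\mathcal T}=0$. Otherwise $h_{\mathcal T}$ is, up to sign, the indicator of the vertices that $\alpha$ separates from 0 in $\mathcal T$. Let $n_\alpha$ be their number. By the triangle inequality,

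$$T(g)\le E\sum_{\alpha\in\mathcal T}\sqrt{n_\alpha}.$$

Root the tree at 0, and list the other vertices so that each comes after all its descendants. The edge joining the $j$th vertex to its parent has $n_\alpha\le j$. $\blacksquare$

### Proof of Theorem 3.1

(i) Take

$$C=\phi(q^*)^{-1}=\sigma_K\big(I_K+K^{-1/2}\mathbf 1\mathbf 1^{\mathrm T}\big),\qquad c=\mathbf 1/\sigma_K.$$

Then $\operatorname{tr}C=\sigma_K^2$. Also $C(e_k-c)=\sigma_Ke_k$ for $k\ge1$, and $C(e_0-c)=-(1+\sqrt K)\mathbf 1$. All these vectors have norm $\sigma_K$, so (A.3) gives $B(\rho)\ge\sigma_K^2/\rho$.

For $\rho\le\rho_0$, the design (4) takes values in $(0,1]$ and satisfies $a\circ p=(\rho/\rho_0)\mu(p)q^*$. Hence $Ea=\rho$ and $\mathcal I(a)=\rho\,\phi(q^*)$, which gives equality.

(ii) The Cauchy–Schwarz inequality and the choice $a=\min(1,\rho\tau/E\tau)$ give

$$(E\tau)^2/\rho\le W(\rho)\le(E\tau)^2/\rho+E\tau^2. \tag{A.7}$$

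Together with (i), this shows that $G(0)=(E\tau/\sigma_K)^2$. By (A.4), $G(0)\ge1$.

Since $s=\sum_kp_k(e_y-e_k)$, equation (2) and Lemma A.2.1 give

$$E\tau\le\sum_{j\ne k}w_{jk}\|\Lambda^{-1}(e_j-e_k)\|=2T(w)\le2\sum_{j=1}^K\sqrt j.$$

(iii) For $k\ge j+2$,

$$p_jp_k=e^{-\lambda(k-j-1)}p_{j+1}p_{k-1}\le e^{-\lambda},$$

so $\lambda w_{jk}\to0$.

For adjacent categories, substitute $\zeta=k-\frac12+h/\lambda$, and write $\Psi(h)=1/(1+e^{-h})$. For fixed $h$,

$$(p_{k-1},p_k)\to(1-\Psi(h),\Psi(h)).$$

Moreover, $p_{k-1}p_k\le\Psi(1-\Psi)$, and this function has integral 1. By dominated convergence, $\lambda w_{k-1,k}\to\omega_k$, where $\omega_k$ is the standard normal density at $k-\frac12$. Hence

$$\lambda\Lambda\to L_0=\sum_{k=1}^K\omega_k(e_k-e_{k-1})^{\otimes2},\qquad L_0^{-1}(e_k-e_{k-1})=\omega_k^{-1}\sum_{l\ge k}e_l.$$

Write $E\tau=\lambda E\|(\lambda\Lambda)^{-1}s\|$ and restrict the expectation to the disjoint events $k-1<\zeta<k$. The same substitution and Fatou's lemma give

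$$\liminf_{\lambda\to\infty}E\tau\ge\sum_{k=1}^K\omega_k\,\|L_0^{-1}(e_k-e_{k-1})\|\int2\Psi(1-\Psi)\,dh=2\sum_{k=1}^K\sqrt{K-k+1}.$$

This matches the upper bound in (ii). $\blacksquare$

### Proof of Theorem 4.1

*Upper bounds.* By (A.7), (A.4) and Theorem 3.1,

$$G(\rho)\le G(0)+1\le c_K+1.$$

Since $(\sum_j\sqrt j)^2\le K^2(K+1)/2$ and $\sigma_K^2\ge K(K+1)$, we have $c_K\le2K$.

For the bound in (6), take any design $a$. By monotonicity we may assume that $Ea=\rho$. Put $\Theta=E\tau^2$ and $\theta=E(a\tau^2)/\Theta\in(0,1)$. Inequality (A.3) with $C=\Lambda^{-1}$ and $v=s$ gives

$$\operatorname{tr}\mathcal I(a)^{-1}\ge\Theta/\theta.$$

If $\theta\le\rho$, uniform sampling gives $W(\rho)\le\Theta/\rho\le\Theta/\theta$. If $\theta>\rho$, put

$$Z=\sqrt{\rho\theta}+\sqrt{(1-\rho)(1-\theta)},\qquad \pi_1=\frac\rho Z\sqrt{\frac\theta\rho},\qquad \pi_0=\frac\rho Z\sqrt{\frac{1-\theta}{1-\rho}}.$$

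Then $0<\pi_0\le\pi_1\le1$, and the design $\pi_1a+\pi_0(1-a)$ has mean $\rho$. Convexity of the reciprocal gives

$$W(\rho)\le\Theta\Big(\frac\theta{\pi_1}+\frac{1-\theta}{\pi_0}\Big)=\frac{\Theta Z^2}\rho\le\frac{\theta Z^2}\rho\operatorname{tr}\mathcal I(a)^{-1}.$$

By the Cauchy–Schwarz inequality,

$$\sqrt\theta Z=\frac{\sqrt\rho}2+\sqrt\rho\Big(\theta-\frac12\Big)+\sqrt{1-\rho}\sqrt{\theta(1-\theta)}\le\frac{1+\sqrt\rho}2, \tag{A.8}$$

with equality at $\theta=(1+\sqrt\rho)/2$. Hence $G(\rho)\le(1+\sqrt\rho)^2/(4\rho)\le1/\rho$. This proves all the upper bounds.

*From networks to softmax models.* Let $0\le g'\le g$ be conductances with connected supports and $|g'|\le\rho|g|$. We claim that

$$G_K^*(\rho)\ge\frac{T(g)^2}{\rho\,|g|\operatorname{tr}L(g')^{-1}}. \tag{A.9}$$

By scaling, assume that $|g|=1$. Replacing $g'$ by $(1-\varepsilon)g'+\varepsilon\rho g$ and passing to a limit, we may also assume that $g'$ is positive on every edge.

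Let $u$ be the indicator vector of an edge drawn with probabilities $g$. Model (1) can assign any positive probability vector to each edge. Choose these vectors to be distinct, and let the vector of each edge tend to the uniform distribution on its two endpoints. Then $\Lambda\to L(g)/4$ and $E\tau\to2T(g)$.

The design equal to $g'_\alpha/g_\alpha$ on edge $\alpha$ meets the budget, and its information tends to $L(g')/4$. Now (A.9) follows from (A.7).

*Sharpness of (6).* Put $\theta=(1+\sqrt\rho)/2$ and let $J\to\infty$. Join vertex 0 to a hub by two internally disjoint paths with

$$J_1=\big\lceil J\sqrt{\rho/\theta}\,\big\rceil\qquad\text{and}\qquad J_2=\big\lceil J\sqrt{(1-\rho)/(1-\theta)}\,\big\rceil$$

edges. Give their edges conductances $\rho/J_1$ and $(1-\rho)/J_2$, respectively. Attach $Q=\lceil J^{3/2}\rceil$ leaves to the hub, each by an edge of conductance $J^{-7/4}$. Then $|g|\to1$.

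The end-to-end conductances of the paths are asymptotic to $\theta/J^2$ and $(1-\theta)/J^2$. The resistance $R_h$ between the hub and 0 therefore satisfies $R_h\sim J^2$.

A unit current from any leaf to 0 produces a voltage drop $R_h/J_i$ across each edge $\alpha$ of path $i$. Since $L(g)^{-1}$ is symmetric, all $Q$ leaf coordinates of $L(g)^{-1}b_\alpha$ have this absolute value. Hence

$$T(g)\ge\sqrt Q\,R_h\Big(\frac\rho{J_1}+\frac{1-\rho}{J_2}\Big)\sim\sqrt Q\,JZ.$$

Fix $\eta\in(0,1)$. Let $g'$ equal $(1-\eta)g$ on the first path, $\eta\rho g/2$ on the second, and $g$ on the leaf edges. Then $|g'|\le\rho\le\rho|g|$ for large $J$.

Under $g'$, each leaf has resistance at most $\{1+o(1)\}J^2/\{(1-\eta)\theta\}$ to vertex 0. The other $O(J)$ vertices contribute $O(J^3)=o(QJ^2)$ to the trace. By (A.9),

$$\sup_KG_K^*(\rho)\ge(1-\eta)\theta Z^2/\rho.$$

Letting $\eta\to0$ and using equality in (A.8) proves (6).

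*The lower bound in (7).* Start from the path $0,1,\dots,K$ with unit conductances, and put $h=\lceil\sqrt K\rceil$. Add a tree by joining each $k\ge1$ to the largest multiple of $h$ strictly below $k$. Give this edge conductance $1/(16h)$ if $h$ divides $k$, and $1/(16K)$ otherwise. Let $g$ be the combined network and $L=L(g)$.

The tree has total conductance at most $1/8$, so $K\le|g|\le2K$. Within the tree, every vertex has resistance at most $32K$ to vertex 0. Let $g'$ be $\min(1,\rho K)$ times the tree conductances, and zero on the path. Then $|g'|\le\rho|g|$ and

$$\operatorname{tr}L(g')^{-1}\le\frac{32K^2}{\min(1,\rho K)}.$$

To bound $T(g)$, put $f=(1,\dots,K)^{\mathrm T}$ and $S=K(K+1)/2$. Then

$$S=\sum_\alpha g_\alpha(f^{\mathrm T}b_\alpha)(\mathbf 1^{\mathrm T}L^{-1}b_\alpha)\le\sqrt K\sum_\alpha g_\alpha|f^{\mathrm T}b_\alpha|\,\|L^{-1}b_\alpha\|.$$

On the path, $f^{\mathrm T}b_\alpha=1$. On the tree, $\sum g_\alpha(f^{\mathrm T}b_\alpha)^2\le K/8$. Also $\sum_\alpha g_\alpha\|L^{-1}b_\alpha\|^2=\operatorname{tr}L^{-1}\le S$, by the resistances along the path. Applying the Cauchy–Schwarz inequality to the tree edges and using $S\ge K^2/2$ gives

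$$T(g)\ge\frac S{\sqrt K}-\sqrt{\frac{KS}8}\ge\frac S{2\sqrt K}\ge\frac{K^{3/2}}4.$$

Substitution in (A.9) yields $G_K^*(\rho)\ge2^{-10}\min(K,1/\rho)$. $\blacksquare$

### Proof of Theorem 5.1

Let $\psi$ denote $K$, $\log K$ or 1 for $r=1$, $r=2$ or $r\ge3$, respectively. Implicit constants depend only on $r$.

Let $\varphi$ be the standard normal density on $\mathbb R^r$. For lattice neighbors $j$ and $k$,

$$w_{jk}=\frac1{K+1}\int\frac{\varphi(\zeta-j)\varphi(\zeta-k)}{\sum_l\varphi(\zeta-l)}\,d\zeta\gtrsim\frac1K,$$

because $\sum_{l\in\mathbb Z^r}\varphi(\zeta-l)$ is bounded.

With unit conductances, effective resistances in a box of side $m$ are $O(m)$ for $r=1$, $O(\log m)$ for $r=2$, and $O(1)$ for $r\ge3$ [16, Chapter 2]. Hence

$$(E\tau)^2\le E\tau^2=\operatorname{tr}\Lambda^{-1}\lesssim K^2\psi. \tag{A.10}$$

This gives $G(0)\lesssim\psi$. Since $G(0)\ge1$, the case $r\ge3$ is complete.

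For the remaining lower bounds, put $\gamma(l)=|l|$ if $r=1$, and $\gamma(l)=\log(1+\|l\|)$ if $r=2$. Define a matrix indexed by the nonzero lattice points by

$$C_{jl}=\gamma(l)-\gamma(j-l).$$

The formula vanishes at $j=0$, in agreement with $e_0=0$. We have $\operatorname{tr}C=\sum_l\gamma(l)\gtrsim K\psi$.

For neighbors $j$ and $k$,

$$\|C^{\mathrm T}(e_j-e_k)\|^2\le\sum_l\{\gamma(j-l)-\gamma(k-l)\}^2\lesssim\psi.$$

Indeed, the summands are at most 1 for $r=1$ and are $O\{(1+\|j-l\|)^{-2}\}$ for $r=2$. Summing along lattice paths gives $\|C^{\mathrm T}(e_j-e_k)\|\lesssim\sqrt\psi\,\|j-k\|$ for all $j,k$. Consequently,

$$\|C^{\mathrm T}s\|\lesssim\sqrt\psi\,\Delta,\qquad\text{where }\Delta=\sum_kp_k\|y-k\|.$$

Let $y'$ be a conditionally independent copy of $y$ given $\zeta$. Both $\zeta-y$ and $\zeta-y'$ are standard Gaussian, so $E\Delta^4\le E\|y-y'\|^4\lesssim1$.

Apply (A.2) with $v=s$. For every $A>0$, the inequality $\Delta\le A+\Delta^2/A$ and (A.10) give

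$$K\sqrt\psi\lesssim E(\Delta\tau)\le A\,E\tau+A^{-1}(E\Delta^4\,E\tau^2)^{1/2}\le A\,E\tau+O(A^{-1}K\sqrt\psi).$$

Choosing $A$ to be a sufficiently large constant yields $E\tau\gtrsim K\sqrt\psi$. By Theorem 3.1(ii), $G(0)\gtrsim\psi$. $\blacksquare$
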